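\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cavg}{\mathsf{CA}}
\newcommand{\cw}{\mathsf{CW}}
\newcommand{\rnn}{\mathsf{R}}
\newcommand{\cH}{\mathcal H}

\title{Why Does Counting Parameters Give the Sample Complexity of a Linear Convolutional or Recurrent Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Wang, Zhai, Balakrishnan, Salakhutdinov and Singh bounded the minimax prediction error of two convolutional networks and a recurrent network with linear activations. We give a short, self-contained proof of their upper and lower bounds. The upper bounds come from one lemma of linear algebra, proved by counting monomials and applying Cramer's rule. It uses only the number of parameters and the degree of the network as a polynomial in them, and it replaces all covering numbers and chaining. The resulting bounds are also sharper. For both convolutional networks they match the lower bounds up to an absolute constant, for every stride. For the recurrent network on sequences of length $L$ they match up to a factor of order $\sqrt{\log(2L)}$, in every regime.
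\end{abstract}

\section{Introduction}

Weight sharing leaves a convolutional or recurrent neural network (CNN or RNN) with few parameters, so few samples should suffice to estimate it. \citet{du2018} proved this for three networks with linear activations, with no bound on the size of the weights. The absence of such a bound is what makes the result nontrivial. Two networks with huge weights can compute almost the same function, so discretizing the weights does not control the direction of the estimation error. Du et al.\ instead cover the set of error directions, one architecture at a time.

However, there is no need to approximate these directions. The analysis of least squares involves only two functions of the direction, one linear and one quadratic. It is enough to find a small set of directions on which every polynomial of degree at most two reaches half of its supremum in absolute value. Such a set is called a \emph{norming set}.

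\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We prove the three upper bounds of Du et al.\ by a single argument, under their assumptions and for their estimator (Section~\ref{sec:upper}). Its only probabilistic inputs are the scalar Bernstein inequality and the bound on the maximum of finitely many sub-Gaussian variables.
\item The same argument improves the bounds (Theorem~\ref{thm:upper}). It removes the logarithm for both CNNs. It also removes the restrictions on the stride and on the sequence length that were needed for the upper and lower bounds to match.
\item We recover the three lower bounds from Assouad's argument on a linear subspace of each model (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Comparison with existing work}

The upper bounds of \citet{du2018} rest on Dudley's entropy integral, a restricted eigenvalue lemma, a covering of the family of linear subspaces, and three further covering lemmas. We keep their reduction to linear regression and the basic inequality. All the ingredients just listed are replaced by Lemma~\ref{lem:norming} and two estimates on a finite set.

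Their proof can also be shortened by quoting general results, but this moves the work elsewhere. Two of the three models can be reshaped into low-rank matrices, to which the methods of \citet{candes2011} apply. That route needs a net for low-rank matrices, an argument extending near-isometry from the net, and an operator norm bound for the noise. It treats the third model separately, and it overcounts parameters when filters overlap heavily. The covering bound of \citet{zhang2023} applies to all three models, but depends on the Petrovskii--Oleinik--Milnor--Thom theorem.

The method behind Lemma~\ref{lem:norming} is not new. Choosing points that maximize a determinant (Fekete points) and applying the resulting bound to a power of a polynomial is a known device in approximation theory \citep{bloom2012}. \citet[Proposition~4.4]{altschuler2021} used it to construct norming sets on varieties. Closest to our proof is \citet[Theorem~2.7]{zhang2025}, who combine such sets with a union bound to show that a random matrix is nearly isometric on the image of a polynomial map. Our treatment of the random design follows their idea. For a map of degree $\ell$ in $p$ variables, they obtain a norming set of log-cardinality $O(p\log(p\ell))$ through B\'ezout's theorem and a bound on Hilbert functions. We count monomials in the parameters instead, which needs no algebraic geometry and gives $O(p\log(2\ell))$. We then use the same set to control the noise.

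\subsection{Other related work}

\citet{cao2019} obtain parameter-counting rates up to logarithmic factors for CNNs with non-overlapping filters and Gaussian inputs. They allow nonlinear activations and give an efficient algorithm. \citet{huang2021} analyze least squares for linear CNNs whose kernels are low-rank tensors. In convex geometry, \citet{barvinok2014} uses a related passage to high-degree polynomials to approximate convex bodies by polytopes.

\section{Preliminaries}

This section recalls the setting of \citet{du2018}.

\subsection{Problem setup}\label{sec:setup}

Each network is linear in its input $z\in\R^D$. The observations are therefore
\[
Y^i=\langle z^i,\theta\rangle+\xi_i,\qquad i=1,\dots,n,
\]
where $\theta$ lies in the set $\Theta\subseteq\R^D$ of coefficient vectors that the network can realize.

\paragraph{Convolutional networks.}
Here $z=x\in\R^d$. The filter is $w\in\R^m$ with $m\le d$, and the stride $s$ divides $m$ and $d$. The filter has $J=(d-m)/s+1$ positions. Let $\mathsf S_j(w)\in\R^d$ equal $w$ on coordinates $js+1,\dots,js+m$ and zero elsewhere. Average pooling and weighted pooling, with unknown weights $a\in\R^J$, give
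\[
F^{\cavg}:\ \ \theta=\sum_{j=0}^{J-1}\mathsf S_j(w),
\qquad\qquad
F^{\cw}:\ \ \theta=\sum_{j=0}^{J-1}a_j\mathsf S_j(w).
\]

\paragraph{Recurrent networks.}
Here $z=(x_1,\dots,x_L)\in\R^{Ld}$, and the weights are $A\in\R^{r\times r}$ and $B\in\R^{r\times d}$. The network starts from $h_0=0$, computes $h_t=Ah_{t-1}+Bx_t$, and outputs $\mathbf 1^\top h_L$. Thus
\[
F^{\rnn}:\ \ \theta=(v_{L-1},\dots,v_0),\qquad v_j=\mathbf 1^\top A^jB.
\]

\subsection{Least-squares estimation}

Let $\sigma>0$ be the noise level in (A1) below. We call a measurable $\hat\theta\in\Theta$ a \emph{least-squares estimator} if
\begin{equation}\label{eq:ls}
\sum_{i=1}^n\big(Y^i-\langle z^i,\hat\theta\rangle\big)^2
\le\inf_{\theta'\in\Theta}\sum_{i=1}^n\big(Y^i-\langle z^i,\theta'\rangle\big)^2+\sigma^2 .
\end{equation}
This includes the exact minimizers used by Du et al. The slack guarantees existence even when $\Theta$ is not closed: take the first element of a fixed dense sequence in $\Theta$ that satisfies \eqref{eq:ls}.

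\subsection{Assumptions and minimax analysis}

A random variable $W$ is \emph{$\tau$-sub-Gaussian} if $\E e^{\lambda W}\le e^{\lambda^2\tau^2/2}$ for all $\lambda\in\R$. We assume the following.
\begin{enumerate}
\item[(A1)] Given the inputs, $\xi_1,\dots,\xi_n$ are independent and $\sigma$-sub-Gaussian.
\item[(A2)] The inputs $x^i$ (for $F^{\rnn}$, the $x^i_t$) are i.i.d.\ from a law $\mu$ on $\R^d$. Under $\mu$, $\langle x,u\rangle$ is $C$-sub-Gaussian for every unit vector $u$, and $cI\preceq\E xx^\top\preceq CI$ with $c>0$.
\end{enumerate}
Define the population and empirical norms by
\[
\|\phi\|_\mu^2=\E\langle z,\phi\rangle^2,
\qquad
\|\phi\|_X^2=\frac1n\sum_{i=1}^n\langle z^i,\phi\rangle^2 .
\]
The blocks of $z$ are independent and centered. Hence, in all three models, $\|\phi\|_\mu^2\ge c\|\phi\|_2^2$ and $\langle z,\phi\rangle$ is $K\|\phi\|_\mu$-sub-Gaussian, where $K=C/\sqrt c$.

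The prediction error is $\|\hat\theta-\theta\|_\mu$, and the minimax risk is
\[
\mathfrak M(n;F)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_\mu .
\]
The upper bounds of Du et al.\ are conditional on the inputs. We write $\E_\xi$ for the expectation given the inputs, and $\mathfrak M_X(n;F)$ for the minimax risk with $\E_\xi$ in place of $\E$. As in their paper, $\lesssim$ and $\gtrsim$ hide constants that depend only on $c$ and $C$.

We use two textbook facts \citep[Sections~2.8 and~2.5]{boucheron2013}.
\begin{enumerate}
\item[(F1)] (Bernstein's inequality.) If $W_1,\dots,W_n$ are i.i.d.\ and $K$-sub-Gaussian with $\E W_i^2=1$, then $\Pr\big(|\frac1n\sum_iW_i^2-1|>\frac14\big)\le2e^{-n/b_K}$, where $b_K$ depends only on $K$.
\item[(F2)] If each of $G_1,\dots,G_N$ is $\tau$-sub-Gaussian, then $\E\max_j|G_j|\le\tau\sqrt{2\log(2N)}$.
\end{enumerate}

\section{Main results}

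\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and set
\[
k=\begin{cases}
m&\text{for }F^{\cavg},\\
m+d/s&\text{for }F^{\cw},\\
d\min\{r,L\}\log(2L)&\text{for }F^{\rnn}.
\end{cases}
\]
Let $\delta\in(0,1/2)$ and $n\ge b_K\big(54k+\log(1/\delta)\big)$. With probability at least $1-\delta$ over the inputs, every least-squares estimator satisfies
\[
\mathfrak M_X(n;F)\le\sup_{\theta\in\Theta}\E_\xi\|\hat\theta-\theta\|_\mu\le100\sqrt{\frac{\sigma^2k}{n}} .
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The upper bounds of \citet{du2018} are $\mathfrak M_X(n;F)\lesssim\sqrt{\sigma^2k_0/n}$, where $k_0$ is, respectively,
\[
m\log d,\qquad \min\{d,\,m+(d/s)(m/s)\}\log d,\qquad (d+L)\min\{r,d\}\log(Ld).
\]
(We read the logarithms in their statement as at least $1$, to avoid the degenerate case $D=1$.) Theorem~\ref{thm:upper} implies all three. Indeed $k\le2k_0$, because
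\[
m+d/s\le2\min\{d,\,m+(d/s)(m/s)\},\qquad d\min\{r,L\}\le(d+L)\min\{r,d\}.
\]
\item Their sample-size conditions imply $n\gtrsim k_0\log^2(n/\delta)$, and hence ours. Appendix~\ref{app} checks that our condition still follows from theirs if the dependence on $c$ and $C$ is tracked explicitly.
\end{enumerate}

\subsection{Lower bounds}

The next theorem is the lower bound of \citet{du2018}, who state it for standard Gaussian inputs.

\begin{theorem}\label{thm:lower}
Assume (A2), and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the inputs. Let $k_*$ equal $m$ for $F^{\cavg}$, $m+d/s$ for $F^{\cw}$, and $d\min\{r,L\}$ for $F^{\rnn}$. Then for every $n\ge1$,
\[
\mathfrak M(n;F)\ge\frac1{21}\sqrt{\frac{\sigma^2k_*}{n}} .
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The proof gives the same bound for $\mathfrak M_X(n;F)$ on the event used to prove Theorem~\ref{thm:upper}. The two theorems can therefore be compared directly.
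\item For both CNNs $k=k_*$, and for the RNN $k=k_*\log(2L)$.
\end{enumerate}

\section{Proofs of upper bounds}\label{sec:upper}

We first reduce the theorem to bounding two polynomials on the set of error directions. We then replace that set by a finite one and apply (F1) and (F2).

\subsection{Polynomial models and the basic inequality}

A polynomial map has degree at most $\ell$ if each of its coordinates does.

\begin{proposition}\label{prop:poly}
The set $\Theta$ is contained in the image of a polynomial map $\pi:\R^p\to\R^D$ of degree at most $\ell$, where $p\log(20\ell)\le9k$.
\end{proposition}

\begin{proof}
For the CNNs, the definitions give $(p,\ell)=(m,1)$ and $(p,\ell)=(m+J,2)$, with $J\le d/s$. For the RNN with $r\ge L$, take the identity map of $\R^{Ld}$. If $r<L$, the Cayley--Hamilton theorem gives $\alpha\in\R^r$ such that $v_{j+r}=\sum_{i=0}^{r-1}\alpha_iv_{j+i}$ for all $j\ge0$. This recursion expresses $v_j$ as a fixed polynomial of degree at most $j+1$ in $(\alpha,v_0,\dots,v_{r-1})\in\R^{r+rd}$. In both cases $p\le2d\min\{r,L\}$ and $\ell\le L$, and $2\log(20L)\le9\log(2L)$.
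\end{proof}

Define the set of error directions and the noise process by
\[
T=\left\{\frac{\theta'-\theta''}{\|\theta'-\theta''\|_\mu}:\ \theta',\theta''\in\Theta,\ \theta'\ne\theta''\right\},
\qquad
G(\phi)=\frac1n\sum_{i=1}^n\xi_i\langle z^i,\phi\rangle .
\]
Write $\hat\theta-\theta=t\hat\phi$, with $t=\|\hat\theta-\theta\|_\mu$ and $\hat\phi\in T$. Taking $\theta'=\theta$ in \eqref{eq:ls} and expanding the squares gives the basic inequality
\begin{equation}\label{eq:basic}
t^2\|\hat\phi\|_X^2\le2t\,G(\hat\phi)+\sigma^2/n .
\end{equation}
It remains to bound the polynomials $\|\phi\|_X^2-1$ and $G(\phi)$ on $T$.

\subsection{Norming sets}

\begin{lemma}\label{lem:norming}
Let $T$ be a nonempty bounded subset of the image of a polynomial map $P:\R^p\to\R^D$ of degree at most $\ell$, where $p,\ell\ge1$. There is a set $\cH\subseteq T$ with $2|\cH|\le(10\ell)^{2p}$ such that every polynomial $f$ on $\R^D$ of degree at most two satisfies
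\[
\sup_T|f|\le2\max_{\cH}|f| .
\]
\end{lemma}

\begin{proof}
Put $q=7p\ell$. Let $V$ be the space of restrictions to $T$ of polynomials of degree at most $2q$, and let $N=\dim V$. For such a polynomial $g$, the restriction $g|_T$ is determined by $g\circ P$, which is a polynomial of degree at most $14p\ell^2$ in $p$ variables. Counting monomials gives $N\le\binom{p+14p\ell^2}{p}\le(15e\ell^2)^p$, so
\[
2N\le(10\ell)^{2p}\le100^{p\ell}\le2^q .
\]

Let $g_1,\dots,g_N$ be a basis of $V$, and set $\Gamma(\phi)=(g_1(\phi),\dots,g_N(\phi))$. The set $\Gamma(T)$ is bounded, and it spans $\R^N$ because the $g_i$ are linearly independent on $T$. The supremum of $|\det(\Gamma(\phi_1),\dots,\Gamma(\phi_N))|$ over $T^N$ is therefore finite and positive. Choose $\cH=\{\phi_1,\dots,\phi_N\}$ attaining at least half of it.

By Cramer's rule, each $\phi\in T$ satisfies $\Gamma(\phi)=\sum_jc_j\Gamma(\phi_j)$ with all $|c_j|\le2$. Thus $g(\phi)=\sum_jc_jg(\phi_j)$ for every $g\in V$. Taking $g=f^q$ gives
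\[
|f(\phi)|^q\le2N\max_{\cH}|f|^q\le2^q\max_{\cH}|f|^q. \qedhere
\]
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $T$ of error directions is bounded, and it lies in the image of
\[
(\lambda,u,u')\mapsto\lambda\big(\pi(u)-\pi(u')\big).
\]
This map has $2p+1\le3p$ variables and degree at most $2\ell$. By Lemma~\ref{lem:norming} and Proposition~\ref{prop:poly}, $T$ has a deterministic norming set $\cH$ with $\log(2|\cH|)\le6p\log(20\ell)\le54k$.

\emph{The design.} By (F1) and a union bound, the event
\[
\mathcal E=\Big\{\max_{\phi\in\cH}\big|\|\phi\|_X^2-1\big|\le\tfrac14\Big\}
\]
fails with probability at most $e^{54k-n/b_K}\le\delta$. Fix inputs in $\mathcal E$. Lemma~\ref{lem:norming}, applied to $f(\phi)=\|\phi\|_X^2-1$, gives
\begin{equation}\label{eq:iso}
\tfrac12\le\|\phi\|_X^2\le\tfrac32\qquad\text{for all }\phi\in T.
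\end{equation}

\emph{The noise.} By \eqref{eq:basic}, \eqref{eq:iso} and Lemma~\ref{lem:norming} applied to $f=G$, we have $t^2\le8t\max_{\cH}|G|+2\sigma^2/n$. Hence
\[
t\le8\max_{\cH}|G|+\sigma\sqrt{2/n}.
\]
For $\phi\in\cH$, the variable $G(\phi)$ is sub-Gaussian with parameter $\sigma\|\phi\|_X/\sqrt n\le\sigma\sqrt{5/(4n)}$. Using (F2) and $k\ge\log2$, we conclude that
\[
\E_\xi\,t\le8\sigma\sqrt{\frac{135k}{n}}+\sigma\sqrt{\frac2n}\le100\,\sigma\sqrt{\frac kn}.
\]
The event $\mathcal E$ depends on neither $\theta$ nor $\hat\theta$, so the theorem follows.
\end{proof}

\section{Proofs of lower bounds}\label{sec:lower}

The following lemma is Assouad's classical argument \citep[Section~2.7]{tsybakov2009}.

\begin{lemma}\label{lem:assouad}
In the setting of Theorem~\ref{thm:lower}, suppose that $\Theta$ contains a linear subspace of dimension $\nu\ge1$. Then $\mathfrak M(n;F)\ge\frac{\sigma}{12}\sqrt{\nu/n}$. The same bound holds for $\mathfrak M_X(n;F)$ whenever the inputs satisfy \eqref{eq:iso}.
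\end{lemma}

\begin{proof}
Let $e_1,\dots,e_\nu$ be a basis of the subspace that is orthonormal for the inner product $\langle\cdot,\cdot\rangle_\mu$ of $\|\cdot\|_\mu$. Put $\epsilon=\sigma/(3\sqrt n)$, and draw $\theta=\epsilon\sum_j\omega_je_j$ with independent uniform signs $\omega_j$. Given any estimator $\hat\theta$, let $\hat\omega_j\in\{\pm1\}$ be the sign of $\langle\hat\theta,e_j\rangle_\mu$, with ties broken arbitrarily. By the Bessel and Cauchy--Schwarz inequalities,
\[
\|\hat\theta-\theta\|_\mu\ge\frac1{\sqrt\nu}\sum_{j=1}^\nu\big|\langle\hat\theta-\theta,e_j\rangle_\mu\big|
\ge\frac{\epsilon}{\sqrt\nu}\,\#\{j:\hat\omega_j\ne\omega_j\}.
\]
Given the inputs, the two laws of the data that differ only in $\omega_j$ have Kullback--Leibler divergence $2n\epsilon^2\|e_j\|_X^2/\sigma^2=\frac29\|e_j\|_X^2$. Averaged over the inputs, this equals $\frac29$. Under \eqref{eq:iso} it is at most $\frac13$, since $e_j\in T$. In either case Pinsker's inequality bounds the total variation distance by $\frac12$, so $\Pr(\hat\omega_j\ne\omega_j)\ge\frac14$. The average risk is therefore at least $\epsilon\sqrt\nu/4$.
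\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We exhibit a subspace of each model and apply Lemma~\ref{lem:assouad}. The constructions for the CNNs are those of Du et al.

\emph{The network $F^{\cavg}$.} The map $w\mapsto\theta$ is linear. It is injective, because the first nonzero entry of $w$ is also an entry of $\theta$. So we may take $\nu=m$.

\emph{The network $F^{\cw}$.} Fixing $a=(1,0,\dots,0)$ gives a subspace of dimension $m$. Fixing $w=(1,0,\dots,0)$ gives one of dimension $J$. Since $m+d/s\le2m+J$, we may take $\nu=\max\{m,J\}\ge k_*/3$. This suffices because $12\sqrt3<21$.

\emph{The network $F^{\rnn}$.} Fix $A$ with ones just above the diagonal and zeros elsewhere. Then $B\mapsto\theta$ is linear, and $v_j$ is the sum of the last $r-j$ rows of $B$ for $0\le j<r$. The vectors $v_0,\dots,v_{r-1}$ can thus be prescribed freely, and we may take $\nu=d\min\{r,L\}$.
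\end{proof}

\section{Concluding remarks and discussion}

\paragraph{Other architectures:}
The structure of $\Theta$ enters the upper bound only through Proposition~\ref{prop:poly}. Theorem~\ref{thm:upper} therefore holds with $k=p\log(2\ell)$ whenever $\theta$ is a polynomial of degree at most $\ell$ in $p$ weights. This covers linear networks of depth $\ell$ with any pattern of weight sharing.

\paragraph{Limitations:}
For the RNN, a factor of order $\sqrt{\log(2L)}$ remains between the two bounds. Like the original theorem, our result does not address nonlinear activations or the cost of computing the estimator.

\appendix
\section{Dependence on the input distribution}\label{app}

This appendix is not needed for Theorems~\ref{thm:upper} and~\ref{thm:lower}. The sample-size conditions of Du et al.\ display a factor $K^2=C^2/c$, although their notation allows further constants depending on $c$ and $C$. We check that their conditions imply ours even if the hidden constant is taken to be absolute.

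We claim that (F1) holds with $b_K=1600K^2\log(2K)$. This order of dependence on $K$ is due to \citet{jeong2022}; here is a direct proof. Let $W$ be as in (F1), so that $K\ge1$, and put $\beta=8K^2\log(2K)$. The sub-Gaussian tail bound gives $\Pr(W^2>\beta)\le2(2K)^{-4}$ and $\E W^{4j}\le2(2j)!\,(2K^2)^{2j}$. For $j\ge2$, splitting at $W^2=\beta$ and using $(2j)!\le4^j(j!)^2$ yields
\[
\E W^{2j}\le\beta^{j-1}+\sqrt{\E W^{4j}\,\Pr(W^2>\beta)}\le\beta^{j-1}+2\,j!\,(4K^2)^{j-1}\le\frac{j!}{2}\,(6\beta)\,\beta^{j-2}.
\]
Under this moment condition, Bernstein's inequality \citep[Corollary~2.11]{boucheron2013} states that
\[
\Pr\Big(\Big|\sum_{i=1}^n(W_i^2-1)\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2(6\beta n+\beta u)}\Big).
\]
Taking $u=n/4$ proves the claim.

The conditions of Du et al., with a large absolute constant, imply $n\ge MK^2k\log^2(n/\delta)$ for a large absolute constant $M$. In particular $n\ge K$, so $\log(n/\delta)\ge\max\{1,\log(2K),\log(1/\delta)\}$. It follows that $n\ge b_K(54k+\log(1/\delta))$.

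\end{document}
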